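# Federated Multi-Task Learning with Correlated Dropouts: Minimax Rates up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devices in a federated network often fail together. We determine, up to logarithmic factors, how many rounds convex multi-task learning needs when the set of responding devices is drawn independently in each round from a known but otherwise arbitrary law. The worst case is taken over all dimensions, all smooth or Lipschitz losses, and all regularizers that are strongly convex with respect to a given task matrix, as in the analysis of MOCHA. For every task matrix and every law, the answer comes from a static estimation problem. Let $\sigma_\tau$ be the minimax error of reconstructing a gradient matrix from the devices that respond within $\tau$ rounds. For smooth losses with per-task condition numbers at least one, the number of rounds per digit of accuracy is $\max_\tau(\tau+1)\sigma_\tau$, up to a factor logarithmic in the smallest response probability. An analogous formula holds for Lipschitz losses. The lower bounds apply to all randomized methods that make bounded batches of gradient or proximal queries. We also show that neither pairwise response probabilities nor the hardest subset of devices determines the complexity.

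## 1 Introduction

Federated multi-task learning fits one model per device and couples the models through a regularizer. Smith, Chiang, Sanjabi and Talwalkar [16] introduced this setting together with the method MOCHA, which converges even when devices drop out. Two features govern how fast any such method can be.

1. **Task structure.** A matrix $M$ describes how the tasks are related. When many tasks share a few directions, a small sample of devices may carry most of the information needed for the next step.

2. **Failure structure.** Devices share cell towers, power supplies and software. Losing each device independently half of the time is very different from losing the whole network half of the time.

The guarantee for MOCHA combines these features by multiplication. After the smoothness constants are absorbed into $M$, its bound for smooth losses is at least of order $(1+\lambda_{\max}(M))\,q^{-1}\log(1/\varepsilon)$, where $q$ is the smallest response probability. This leaves a basic question about fault tolerance open: *given the task structure and the way devices fail, how many rounds are really needed?*

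We answer this question for dropouts that are independent across rounds, with a known law and arbitrary correlation across devices.

### 1.1 Contributions

First, we define a quantity $\Lambda$ from the task matrix and the dropout law alone, through a linear estimation problem.

Second, we give a method, DYAD, for smooth losses. Once it has the gradients at the starting point, it needs $O(\Lambda\log(2/q)\log(1/\varepsilon))$ rounds. A responding device uploads logarithmically many vectors.

Third, we prove that $\Omega(\Lambda\log(1/\varepsilon))$ rounds are necessary for every task matrix and every law. Both bounds assume that the per-task condition numbers are at least one. The lower bound is a worst case over dimensions, losses and admissible regularizers, and it allows exact local proximal solves.

Fourth, for Lipschitz losses we determine the minimax error after $H$ rounds up to a factor $O(\log^5(H+2))$. This includes horizons too short for most devices ever to respond.

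Finally, we evaluate $\Lambda$ in examples. Two laws with the same single and pairwise response probabilities can need $\widetilde O(\sqrt\kappa)$ and $\Omega(\kappa)$ rounds per digit for the same task matrix.

## 2 Related Work

**Distributed Multi-Task Learning.** MOCHA [16] and the method of Liu et al. [9] are non-accelerated primal-dual methods. Ma et al. [10] accelerate the underlying CoCoA framework under full participation. Wang et al. [19] give accelerated methods for graph regularizers. Hanzely et al. [7] prove matching bounds for mean regularization under a linear-span assumption, and Sadiev et al. [14] treat a decentralized version. These works do not characterize the complexity for a general task matrix and dropout law.

**Partial Participation and Arbitrary Sampling.** Convergence under irregular or correlated participation is studied in [18, 22, 3], and lower bounds under capped participation in [17]. The closest upper bounds are accelerated methods with arbitrary sampling [13, 4, 12]. The rates in [13, 4] see the sampling only through single and pairwise inclusion probabilities. Proposition 4 shows that every bound of that kind is polynomially suboptimal for some law.

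DYAD borrows anchoring at old iterates from Katyusha [1], the primal-dual view of acceleration from Lan and Zhou [8], and the use of several time scales from nested variance reduction [23]. Its new ingredient is a multiscale extrapolation identity that tolerates arbitrary biased linear estimators. Our estimation problem is a matrix-valued relative of the worst-case mean estimation problem of Chen, Valiant and Valiant [5].

**Lower Bounds.** Chain constructions go back to Nemirovski and Nesterov [11]. They were adapted to communication in [2] and to proximal and parallel oracles in [20, 21]. We hide our chain by random rotations, as in [20], and our treatment of exact matrix-vector queries is in the spirit of [6]. The new ingredient is a chain of tensor powers. It prevents partial information about one link from being amplified at the next.

## 3 Multi-Task Learning with Correlated Dropouts

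### 3.1 General Setup

Node $t\in[m]$ holds a convex loss $f_t:\mathbb R^d\to\mathbb R$. With $W=[w_1,\dots,w_m]\in\mathbb R^{d\times m}$, the goal is to minimize

$$
P(W)=F(W)+R(W),\qquad F(W)=\sum_{t=1}^m f_t(w_t). \tag{1}
$$

We write $W^\star$ and $P^\star$ for the minimizer and the minimum. For a matrix $G$ with $m$ columns, let $\|G\|_M^2=\operatorname{tr}(GMG^\top)$. Then $\langle G,W\rangle\le\|G\|_M\|W\|_{M^{-1}}$. The letters $c,C$ denote positive universal constants.

**Assumption 1.** The regularizer $R$ is closed and proper, and $R-\frac12\|\cdot\|_{M^{-1}}^2$ is convex, for a given positive definite $M\in\mathbb R^{m\times m}$.

This is Assumption 1 of [16] with the matrix $M\otimes I_d$. It covers a quadratic task-relationship penalty plus any further convex penalty or constraint.

**Assumption 2.** The sets $S_1,S_2,\ldots\subseteq[m]$ of responding nodes are i.i.d. with a known law $\pi$, independently of the losses. Moreover $q:=\min_t\mathbb P[t\in S_1]>0$.

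We consider losses that are all $1$-smooth or all $1$-Lipschitz. General constants $L=\operatorname{diag}(L_t)$ reduce to this case by rescaling each $w_t$. This replaces $M$ by $L^{1/2}ML^{1/2}$ for smooth losses and by $LML$ for Lipschitz losses.

A *method with batch size $B$* is a randomized server that knows $R$, $M$ and $\pi$. In round $h$ it sends at most $B$ simultaneous queries to each $t\in S_h$. A query $(w,\eta)$ returns $f_t(w)$, the least-norm subgradient at $w$, and $\operatorname{prox}_{\eta f_t}(w)$. The server's computation is unrestricted. An exact solution of MOCHA's local subproblem yields the same update as one proximal query.

### 3.2 An Estimation Problem

Let $S^\tau=S_1\cup\dots\cup S_\tau$, with $S^0=\emptyset$. For $G=[g_1,\dots,g_m]$ with any number of rows, let $\Pi_S^G$ be the orthogonal projection onto $\operatorname{span}\{g_t:t\in S\}$.

**Definition 1 (Residual errors).** Set $\rho_\tau(G)=\mathbb E\|(I-\Pi^G_{S^\tau})G\|_M^2$, and

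$$
\sigma_\tau^2=\max_{\|G\|_F\le1}\rho_\tau(G),\qquad
\bar\sigma_\tau^2=\max_{\max_t\|g_t\|\le1}\rho_\tau(G).
$$

In particular, $\sigma_0^2=\lambda_{\max}(M)$.

A *$\tau$-round estimator* is an $m\times m$ matrix $\Psi^\tau$ that depends on $S^\tau$ and whose rows outside $S^\tau$ vanish. The server can compute $G\Psi^\tau$ from the columns it has received. Lemma 6 shows that $\sigma_\tau$ is the least constant for which some estimator satisfies

$$
\mathbb E\|G-G\Psi^\tau\|_M^2\le\sigma_\tau^2\|G\|_F^2\qquad\text{for all }G.
$$

The optimal estimator may be biased.

### 3.3 DYAD: Acceleration on All Time Scales

The method rests on three observations.

- **Observation 1.** A change in the gradients that develops over $2^j$ rounds can be estimated from $2^j$ rounds of replies, with relative error $\sigma_{2^j}$.
- **Observation 2.** If an estimate enters the updates with coefficients that sum to zero over time, its error is paired only with differences of iterates. Unbiasedness is then unnecessary.
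- **Observation 3.** Anchoring at the iterate $2^j$ rounds back, with weight about $\sigma_{2^j}$, absorbs that error. It costs about $2^j\sigma_{2^j}$ rounds.

An epoch has $N=2^J$ steps. It maintains iterates $W_k$ and query points $Y_k$. Let $G_k=\nabla F(Y_k)$, which the server generally does not see in full. For $k<0$, set $W_k=W_0$ and $Y_k=Y_0$.

Let $I^j_i=\{i2^j+1,\dots,(i+1)2^j\}$. Let $\bar G^j_i$ be the average of $G_k$ over $I^j_i$, and let $\Delta^j_i=\bar G^j_i-\bar G^j_{i-1}$. Define $\varphi_i(r)=0$ for $r\notin\{2,\dots,8\}$, and

$$
(\varphi_i(2),\dots,\varphi_i(8))=
\begin{cases}
(2,\,2,\,-1,\,-1,\,-1,\,-1,\,0), & i\text{ even},\\
(2,\,1,\,0,\,-1,\,-1,\,-\frac12,\,-\frac12), & i\text{ odd}.
\end{cases}
$$

Both rows sum to zero.

---

**Algorithm 1: One epoch of DYAD ($2N$ rounds)**

**Input:** $W_0,Y_0\in\operatorname{dom}R$, a gradient table $Z$, estimators $\Psi^1,\Psi^2,\Psi^4,\dots,\Psi^N$, and weights $\beta_0,\dots,\beta_{J-1}$.

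1. For $N$ rounds, collect columns of $G_0$. Set $\hat G_0=Z+(G_0-Z)\Psi^N$. Then overwrite the columns of $Z$ that were received.

2. For $k=1,\dots,N$:

   (a) The server computes
   $$\hat G_k=\hat G_0+\sum_{j<J}\sum_{i\ge0}\varphi_i\big(\lfloor (k-1)/2^j\rfloor-i\big)\,\hat\Delta^j_i,$$
   $$W_k=\arg\min_W\ R(W)+\langle\hat G_k,W\rangle+\sum_{j<J}\frac{\beta_j}{2}\|W-W_{k-2^j}\|_{M^{-1}}^2,$$
   $$Y_k=\frac{W_k+\sum_{j<J}\beta_jY_{k-2^j}}{1+\sum_{j<J}\beta_j}.$$

   (b) One round takes place. For each $j<J$ with $k\in I^j_{i+1}$ and $i\ge0$, every responding node returns its column of $\Delta^j_i$.

   (c) When the block $I^j_{i+1}$ ends, the server sets $\hat\Delta^j_i=\Delta^j_i\Psi^{2^j}$, using the nodes that responded during that block.

3. Return the averages of $W_1,\dots,W_N$ and of $Y_1,\dots,Y_N$, and the table $Z$.

---

Since $\varphi_i(r)=0$ for $r<2$, each $\hat\Delta^j_i$ is available before it is used.

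### 3.4 Practical Considerations

A responding node uploads at most $J$ vectors. To form them, it must receive its columns of the query points it missed during the epoch and evaluate its gradient there. Amortized over the epoch, this is at most one vector and one gradient per round. A node that does not finish in time counts as dropped, and Assumption 2 must hold for the resulting sets. Unlike MOCHA, the method does not use partial local solves.

The analysis applies to any estimators, with their error constants in place of $\sigma_\tau$. For independently failing groups, inverse-probability weighting suffices. For a general law the optimal estimators solve a convex program, whose cost we do not count.

## 4 Convergence Analysis

Define

$$
\Lambda=\max_{\tau\ge0}(\tau+1)\sigma_\tau,\qquad
\Lambda_+=\sigma_0+\sum_{j\ge0}2^j\sigma_{2^j}.
$$

For smooth losses we assume $M_{tt}\ge1$. This says that each task has condition number at least one, and it can be arranged by increasing $L_t$. We also give the server the gradients at the starting point. Collecting them is a one-time cost of $O(\log(2m)/q)$ rounds in expectation.

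**Theorem 1 (Smooth losses).** *Let Assumptions 1 and 2 hold, let each $f_t$ be convex and $1$-smooth, and let $M_{tt}\ge1$ for all $t$. Suppose the server is given $W^0\in\operatorname{dom}R$ and $\nabla F(W^0)$.*

*(a) In every dimension, DYAD returns within $H$ rounds a point $\hat W$ with*

$$
\mathbb EP(\hat W)-P^\star\le 3\cdot2^{-\lfloor H/(512\Lambda_+)\rfloor}\,\big(P(W^0)-P^\star\big).
$$

*Moreover, $\Lambda_+\le(6+\log_2(1/q))\,\Lambda$.*

*(b) For every such $M$ and $\pi$, and all $H$ and $B$, there are $d$, $R$ and $W^0$ with the following property. For every method with batch size $B$, there are quadratic losses on which its output after $H$ rounds satisfies*

$$
\mathbb EP(\hat W)-P^\star\ge c\,e^{-CH/\Lambda}\,\big(P(W^0)-P^\star\big)>0.
$$

For Lipschitz losses, such as the hinge loss, no initial gradients and no condition on $M_{tt}$ are needed.

**Theorem 2 (Lipschitz losses).** *Let Assumptions 1 and 2 hold, let each $f_t$ be convex and $1$-Lipschitz, and define*

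$$
\varepsilon_H=\max_{0\le\tau\le H}\Big(\frac{\tau+1}{H+1}\Big)^2\bar\sigma_\tau^2 .
$$

*(a) In every dimension, DYAD applied to Moreau envelopes of the losses returns within $H$ rounds a point with $\mathbb EP(\hat W)-P^\star\le C\log^5(H+2)\,\varepsilon_H$.*

*(b) For all $M$, $\pi$, $H$ and $B$, there are $d$ and $R$ such that every method with batch size $B$ has $\mathbb EP(\hat W)-P^\star\ge c\,\varepsilon_H$ after $H$ rounds for some losses.*

The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

**Remark 1.** The lower bounds hold even if the server is told all of $S_1,\dots,S_H$ in advance. The hard losses do not depend on these sets.

**Remark 2.** The hard regularizer is a quadratic function restricted to a linear subspace. The theorems therefore characterize the class defined by Assumption 1. A particular regularizer in that class can be easier.

## 5 Examples

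Proofs for this section are in Appendix D. Throughout, $M_{tt}\ge1$. We write $\lambda(T)$ for the largest eigenvalue of the principal submatrix $M_{TT}$, and $\pi(T)=\mathbb P[S_1\cap T\ne\emptyset]$.

### 5.1 Groups That Fail Together

**Corollary 3.** *Suppose the nodes are partitioned into groups $T_i$, and group $T_i$ responds as a whole with probability $q_i$, independently of the others. Then*

$$
\Lambda=\Theta\Big(\sqrt{\lambda_{\max}(M)}+\max_i\frac{\sqrt{\lambda(T_i)}}{q_i}\Big).
$$

*If all $q_i$ are equal, then $\Lambda_+=O(\Lambda)$, so the two exponents in Theorem 1 agree up to a constant.*

For example, $M=I+\frac\kappa m\mathbf 1\mathbf 1^\top$ describes tasks that share a common mean. Independent dropouts give $\Lambda=\Theta(\sqrt{1+\kappa}+\sqrt{1+\kappa/m}/q)$. Network-wide outages with the same $q$ give $\Lambda=\Theta(\sqrt{1+\kappa}/q)$.

### 5.2 Pairwise Statistics Are Not Enough

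**Proposition 4.** *Let $m\ge\kappa\ge1$ and $M=I+\frac\kappa m\mathbf 1\mathbf 1^\top$. There are two laws with identical single and pairwise response probabilities, and with $q\ge\kappa^{-1/2}$, such that $\Lambda=O(\sqrt\kappa)$ for one and $\Lambda\ge\kappa/12$ for the other.*

A guarantee based on those probabilities must cover the second law. On the first law it is therefore nearly quadratically worse than Theorem 1(a).

### 5.3 The Hardest Subset Is Not Enough

Every set $T$ gives the bound $\Lambda\ge\sqrt{\lambda(T)}/(3\pi(T))$ by Lemma 7. One might expect the best such bound to be tight. It is not.

**Proposition 5.** *For all integers $r\ge2$ and all $\kappa\ge r$, there are $M$ and $\pi$ with $q\ge1/r$ such that*

$$
\max_{T\ne\emptyset}\frac{\sqrt{\lambda(T)}}{\pi(T)}=O\big(\sqrt{\kappa r\log r}\big),\qquad\text{but}\qquad\Lambda\ge\frac{r\sqrt\kappa}{4}.
$$

In this example the tasks share $r$ latent directions, each spread over the whole network. Every large set of nodes is reached quickly, but the responding nodes span few of those directions.

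## 6 Discussion

For known dropout laws that are i.i.d. across rounds, the worst-case cost of fault tolerance reduces to one question: how quickly do the responding devices reveal a gradient matrix, measured in the geometry of the tasks?

Several problems remain. We do not know whether the logarithmic gaps can be closed. Our lower bounds use a dimension that can be exponential in the horizon, and they concern gradient and proximal queries rather than arbitrary messages. We also do not treat unknown laws, dependence across rounds, or the exact complexity of a single fixed regularizer.

## A Preliminaries

**Lemma 6.** *The maxima in Definition 1 are attained. For every $\tau$:*

*(i) Some estimator satisfies $\mathbb E\|G-G\Psi^\tau\|_M^2\le\sigma_\tau^2\|G\|_F^2$ for all $G$, and no smaller constant is possible.*

*(ii) Some estimator and some diagonal $D_\tau\succeq0$ with $\operatorname{tr}D_\tau=\bar\sigma_\tau^2$ satisfy $\mathbb E\|G-G\Psi^\tau\|_M^2\le\|G\|_{D_\tau}^2$ for all $G$.*

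*Proof.* Let $Q=G^\top G$ and $\Sigma(\Psi)=\mathbb E(I-\Psi)M(I-\Psi)^\top$. Then

$$
\mathbb E\|G-G\Psi\|_M^2=\operatorname{tr}(Q\,\Sigma(\Psi)),
$$

which is linear in $Q$ and convex in $\Psi$.

Given $S^\tau=S$, the product $G\Psi$ ranges over all matrices with columns in $\operatorname{span}\{g_t:t\in S\}$. By Pythagoras the best choice is $\Pi^G_SG$. Hence $\rho_\tau(G)=\min_\Psi\operatorname{tr}(Q\Sigma(\Psi))$. This is upper semicontinuous in $Q$, so it attains its maximum on each of the compact convex sets $\{Q\succeq0:\operatorname{tr}Q\le1\}$ and $\{Q\succeq0:Q_{tt}\le1\ \forall t\}$.

For a continuous convex-concave function on a product of convex sets, one of them compact, the minimum and maximum can be exchanged [15]. The minimum over $\Psi$ is attained because $M\succ0$ makes the objective coercive in the values of $\Psi$ on sets of positive probability.

The first set gives $\min_\Psi\lambda_{\max}(\Sigma(\Psi))=\sigma_\tau^2$, which is (i). For the second set, semidefinite duality gives $\max_Q\operatorname{tr}(Q\Sigma)=\min\{\operatorname{tr}D: D\succeq\Sigma,\ D\text{ diagonal}\}$, which yields (ii). ∎

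Projecting out two sets of columns in turn is the same as projecting out their union. Since the rounds are independent,

$$
\rho_{s+\tau}(G)=\mathbb E\,\rho_\tau\big((I-\Pi^G_{S^s})G\big). \tag{2}
$$

**Lemma 7.**

*(i) $\sigma_{s+\tau}^2\le(1-q)^s\sigma_\tau^2$.*

*(ii) $\Lambda\ge\sqrt{\lambda(T)}/(3\pi(T))$ for every nonempty $T$.*

*(iii) $\Lambda/2\le\Lambda_+\le(6+\log_2(1/q))\Lambda$.*

*(iv) If all $M_{tt}\ge1$, then $\Lambda\ge1/(3q)$, and every $\tau$ attaining $\Lambda$ has $\sigma_\tau\ge1/9$.*

*Proof.* (i) The projection in (2) lengthens no column and removes each column with probability at least $1-(1-q)^s$. Now use $\rho_\tau(\cdot)\le\sigma_\tau^2\|\cdot\|_F^2$.

(ii) Let $G$ be a single row, equal on $T$ to a top unit eigenvector of $M_{TT}$ and zero elsewhere. Then $\sigma_\tau^2\ge(1-\pi(T))^\tau\lambda(T)$. Take $\tau=\lfloor1/(2\pi(T))\rfloor$, for which $(1-\pi(T))^\tau\ge\frac12$.

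(iii) If $2^j\le\tau<2^{j+1}$, then $(\tau+1)\sigma_\tau\le2\cdot2^j\sigma_{2^j}$. This gives the first inequality. For the second, every term of $\Lambda_+$ is at most $\Lambda$, and at most $4+\log_2(1/q)$ indices have $2^j\le8/q$. Once $2^j>4/q$, part (i) shows that each further term is at most $2e^{-2}<\frac12$ times the previous one.

(iv) The first claim is (ii) for a single node. If $\tau\ge1$ attains $\Lambda$, comparison with $\tau-1$ and part (i) give $(1+1/\tau)e^{-q/2}\ge1$, so $\tau\le2/q$. In all cases $\tau+1\le3/q$, and $\sigma_\tau=\Lambda/(\tau+1)\ge1/9$. ∎

## B Convergence Analysis of DYAD

We first show that $\hat G_k$ would track $G_k$ if all estimates were exact.

**Lemma 8.** *Let $\psi(0)=\psi(1)=1$, $\psi(2)=\psi(3)=-1$, and $\psi=0$ elsewhere. For $1\le k\le N$,*

$$
G_k=G_0+\sum_{i\ge0}\psi(k-1-i)\,\Delta^0_i+\sum_{j<J}\sum_{i\ge0}\varphi_i\big(\lfloor(k-1)/2^j\rfloor-i\big)\,\Delta^j_i .
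$$

*Proof.* For $k\in I^j_l$, define $U^j_k=2\bar G^j_{l-2}-\bar G^j_{l-4}$. Since $U^J_k=G_0$,

$$
G_k=G_0+(G_k-U^0_k)+\sum_{j<J}(U^j_k-U^{j+1}_k).
$$

The difference $U^j-U^{j+1}$ is linear in the sequence $\bar G^j_l=G_0+\sum_{0\le i\le l}\Delta^j_i$, and it vanishes on constant sequences. It suffices to compute its response to the step $\mathbf 1\{l\ge i\}$. Put $r=l-i$.

The response of $U^j$ is $2\cdot\mathbf 1\{r\ge2\}-\mathbf 1\{r\ge4\}$.

For even $i$, the response of $U^{j+1}$ is $2\cdot\mathbf 1\{r\ge4\}-\mathbf 1\{r\ge8\}$.

For odd $i$, the step has the same level-$(j+1)$ averages as the mean of the steps at $i-1$ and $i+1$. The response of $U^{j+1}$ is then $\mathbf 1\{r\ge3\}+\mathbf 1\{r\ge5\}-\frac12\mathbf 1\{r\ge7\}-\frac12\mathbf 1\{r\ge9\}$.

In both cases, subtraction gives $\varphi_i(r)$. In the same way, the response of $G-U^0$ is $\psi(r)$. ∎

Define the convex potential

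$$
\Phi(W,Y)=\tfrac12\|W-W^\star\|_{M^{-1}}^2+P(Y)-P^\star .
$$

**Lemma 9 (One epoch).** *Let $D=\operatorname{diag}(d_t)\succ0$, let $f_t$ be $(1/d_t)$-smooth, and let $J\ge1$. Suppose that*

$$
\mathbb E\|G-G\Psi^\tau\|_M^2\le s_\tau^2\|G\|_D^2
$$

*for all $G$ and all $\tau\in\{0,1,2,4,\dots,N/2\}$, where $\Psi^0=0$. Take $\beta_0=4s_0+13s_1$ and $\beta_j=13s_{2^j}$ for $j\ge1$. Let $\Gamma=\sum_{j<J}2^j\beta_j$. Then the output $(W^+,Y^+)$ satisfies*

$$
\mathbb E\,\Phi(W^+,Y^+)\le\frac{2\Gamma}{N}\,\Phi(W_0,Y_0)+2\,\mathbb E\|G_0-\hat G_0\|_M^2 .
$$

*Proof.* Write $X_k=W_k-W^\star$ and $\Phi_k=\Phi(W_k,Y_k)$. Norms of the $X_k$ and their averages are $M^{-1}$-norms.

*Step 1: one iteration.* The optimality of $W_k$ and Assumption 1 give

$$
R(W_k)-R(W^\star)+\tfrac12\|X_k\|^2+\langle\hat G_k,X_k\rangle+\sum_j\frac{\beta_j}2\Big(\|X_k\|^2-\|X_{k-2^j}\|^2+\|X_k-X_{k-2^j}\|^2\Big)\le0 .
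$$

The definition of $Y_k$ gives $X_k=(Y_k-W^\star)+\sum_j\beta_j(Y_k-Y_{k-2^j})$. Smooth convex losses satisfy

$$
F(Y')\ge F(Y)+\langle\nabla F(Y),Y'-Y\rangle+\tfrac12\|\nabla F(Y)-\nabla F(Y')\|_D^2 . \tag{3}
$$

Therefore

$$
\langle G_k,X_k\rangle\ge F(Y_k)-F(W^\star)+\sum_j\beta_j\Big(F(Y_k)-F(Y_{k-2^j})+\tfrac12\|G_k-G_{k-2^j}\|_D^2\Big).
$$

By convexity, $R(W_k)\ge R(Y_k)+\sum_j\beta_j(R(Y_k)-R(Y_{k-2^j}))$. Combining these bounds,

$$
\Phi_k+\sum_j\beta_j\Big(\Phi_k-\Phi_{k-2^j}+\tfrac12\|X_k-X_{k-2^j}\|^2+\tfrac12\|G_k-G_{k-2^j}\|_D^2\Big)\le\langle G_k-\hat G_k,X_k\rangle . \tag{4}
$$

*Step 2: summation.* Extend the sequence by $X_k=0$ for $k>N$, and put

$$
V_j=\sum_{k\ge1}\|X_k-X_{k-2^j}\|^2+\sum_{k=1}^N\|G_k-G_{k-2^j}\|_D^2 .
$$

Sum (4) over $k=1,\dots,N$. At scale $j$, telescoping leaves $-2^j\Phi_0$ and the last $2^j$ values $\Phi_k\ge\frac12\|X_k\|^2$. The latter supply the terms of $V_j$ with $k>N$. Thus

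$$
\sum_{k=1}^N\Phi_k+\sum_j\frac{\beta_j}2V_j\le\Gamma\Phi_0+\sum_{k=1}^N\langle G_k-\hat G_k,X_k\rangle . \tag{5}
$$

*Step 3: the estimation errors.* Expand $G_k-\hat G_k$ by Lemma 8. Let $\bar X^j_l$ be the average of $X_k$ over $I^j_l$. Scale $j$ contributes

$$
2^j\sum_i\Big\langle\Delta^j_i-\hat\Delta^j_i,\ \sum_r\varphi_i(r)\bar X^j_{i+r}\Big\rangle \tag{6}
$$

to the right side of (5). Only indices whose estimation window lies inside the epoch occur here.

The coefficients $\varphi_i(r)$ sum to zero. Their partial sums for $r=2,\dots,7$ are nonnegative and at most $(2,4,3,2,1,1)$, which add up to $13$. Summation by parts bounds the norm of the inner sum in (6) by the corresponding combination of the norms $\|\bar X^j_{i+r+1}-\bar X^j_{i+r}\|$.

The matrix $\Delta^j_i$ is determined before its estimation window begins, so

$$
\mathbb E\|\Delta^j_i-\hat\Delta^j_i\|_M^2\le s_{2^j}^2\,\mathbb E\|\Delta^j_i\|_D^2 .
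$$

By Cauchy–Schwarz, the expectation of (6) is at most

$$
\frac{13s_{2^j}}2\,2^j\,\mathbb E\Big[\sum_{0\le i<N/2^j}\|\Delta^j_i\|_D^2+\sum_{l\ge0}\|\bar X^j_l-\bar X^j_{l-1}\|^2\Big]\le\frac{13s_{2^j}}2\,\mathbb EV_j .
$$

The last step is Jensen's inequality within each block.

The partial sums of $\psi$ are $(1,2,1)$, and $\|\Delta^0_i\|_M\le s_0\|\Delta^0_i\|_D$. The same argument bounds the contribution of $\psi$ by $2s_0\,\mathbb EV_0$. All these terms are absorbed by the left side of (5).

The remaining term satisfies $\langle G_0-\hat G_0,X_k\rangle\le\|G_0-\hat G_0\|_M^2+\frac12\Phi_k$. Hence

$$
\tfrac12\sum_{k=1}^N\mathbb E\Phi_k\le\Gamma\Phi_0+N\,\mathbb E\|G_0-\hat G_0\|_M^2 .
$$

Convexity of $\Phi$ completes the proof. ∎

### B.1 Smooth Losses: Proof of Theorem 1(a)

Take $D=I$ and the estimators of Lemma 6(i), so that $\Gamma\le13\Lambda_+$. Let $N$ be the power of two in $[128\Lambda_+,256\Lambda_+)$. Then $\sigma_N\le\Lambda_+/N\le1/128$. Lemma 7(iii) and (iv) give $qN\ge21$.

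Start from $W_0=Y_0=W^0$ and $Z=\nabla F(W^0)$. Feed the output of each epoch into the next, and return the last $Y$.

Let $G^\star=\nabla F(W^\star)$ and $z=\|Z-G^\star\|_F^2$. Since $-G^\star\in\partial R(W^\star)$, inequality (3) gives, at the start of each epoch,

$$
\|G_0-G^\star\|_F^2\le2(P(Y_0)-P^\star)\le2\Phi_0 .
$$

Consequently

$$
\mathbb E\|G_0-\hat G_0\|_M^2\le\sigma_N^2(4\Phi_0+2z),\qquad\mathbb Ez^+\le2\Phi_0+e^{-21}z .
$$

By Lemma 9,

$$
\mathbb E\Big[\Phi^++\frac{z^+}8\Big]\le\Big(\frac{26}{128}+\frac8{128^2}+\frac14\Big)\Phi_0+\Big(\frac{32}{128^2}+e^{-21}\Big)\frac z8\le\frac12\Big(\Phi_0+\frac z8\Big).
$$

Initially, strong convexity gives $\Phi_0+z/8\le3(P(W^0)-P^\star)$. Each epoch takes $2N\le512\Lambda_+$ rounds. The bound on $\Lambda_+$ is Lemma 7(iii). ∎

### B.2 Lipschitz Losses: Proof of Theorem 2(a)

Start from $W_0=Y_0=\arg\min R$. For any $1$-Lipschitz convex losses and $G\in\partial F(W_0)$,

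$$
P(W_0)-P^\star\le\langle G,W_0-W^\star\rangle-\tfrac12\|W_0-W^\star\|_{M^{-1}}^2\le\tfrac12\bar\sigma_0^2\le\tfrac12(H+1)^2\varepsilon_H . \tag{7}
$$

Let $\ell=\lceil2\log_2(H+2)\rceil$. If $H<4\ell$, then $H$ is bounded by a constant and we return $W_0$. Otherwise let $N=2^J$ be the largest power of two that is at most $H/(2\ell)$.

Take the estimators and matrices of Lemma 6(ii), and set

$$
D=\Big(\frac{52(J+1)}N\Big)^2\sum_{\tau\in\{0,1,2,4,\dots,N\}}(\tau+1)^2D_\tau .
$$

This matrix is positive definite because $D_0\succeq M$. The estimators satisfy the hypothesis of Lemma 9 with $s_\tau=N/(52(J+1)(\tau+1))$. It follows that $\Gamma\le N/4$.

Replace each $f_t$ by its Moreau envelope $w\mapsto\min_y f_t(y)+\|y-w\|^2/(2d_t)$. The envelope is $1$-Lipschitz and $(1/d_t)$-smooth, and it lies between $f_t-d_t/2$ and $f_t$. Its gradient costs one proximal query.

Run $\ell$ epochs on the smoothed problem, resetting $Z=0$ before each. Then $\mathbb E\|G_0-\hat G_0\|_M^2\le\operatorname{tr}D_N=\bar\sigma_N^2$, so Lemma 9 gives $\mathbb E\Phi^+\le\frac12\Phi_0+2\bar\sigma_N^2$. By (7), the initial potential is at most $\bar\sigma_0^2$. The final expected error for the original losses is therefore at most

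$$
2^{-\ell}\bar\sigma_0^2+4\bar\sigma_N^2+\tfrac12\operatorname{tr}D .
$$

We have $(\tau+1)^2\bar\sigma_\tau^2\le(H+1)^2\varepsilon_H$ for $\tau\le H$, and $N>H/(4\ell)$. The three terms are thus $O(\varepsilon_H)$, $O(\ell^2\varepsilon_H)$ and $O(\ell^5\varepsilon_H)$. ∎

## C Lower Bounds

We extract a matrix that the responding nodes reveal slowly. We then build a chain whose $k$-th level is its $k$-th tensor power, and show that the waiting times for the levels add up.

### C.1 A Slowly Revealed Matrix

**Lemma 10.**

*(i) Let $\tau$ attain $\varepsilon_H$ and let $s=\lfloor\tau/2\rfloor$. Some matrix $A$ has columns of norm at most $1$ and satisfies $\|A\|_M^2\ge\bar\sigma_\tau^2$ and $\rho_s(A)\ge\frac14\|A\|_M^2$.*

*(ii) Let $\tau$ attain $\Lambda$ and let $s=\lfloor\tau/2\rfloor$. There are a matrix $A$ with $\|A\|_F=1$ and a number $\lambda\ge\sigma_\tau^2/2$ such that*

$$
\|A\|_M^2\ge\lambda,\qquad\rho_s(A)\ge\tfrac18\|A\|_M^2,\qquad\|AMe_t\|\ge\lambda\|Ae_t\|\quad\text{for all }t.
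$$

*Proof.* Write $\sigma$ for $\bar\sigma$ in case (i). Let $G$ attain $\sigma_\tau^2$, and put $s'=\tau-s$. Since $s'+1\ge(\tau+1)/2$, the maximality of $\tau$ gives $\sigma_{s'}\le2\sigma_\tau$.

Let $A$ be the vertical stack, over all sets $S$, of the matrices $\mathbb P[S^{s'}=S]^{1/2}(I-\Pi^G_S)G$. Its columns are no longer than those of $G$, and

$$
\|A\|_M^2=\rho_{s'}(G)\le4\sigma_\tau^2 .
$$

The span of any columns of $A$ lies in the direct sum of their blockwise spans. By (2), $\rho_s(A)\ge\rho_\tau(G)=\sigma_\tau^2$. Since $\|A\|_M^2\ge\rho_s(A)$, this proves (i).

For (ii), let $\Theta=\mathbb E(I-\Pi^A_{S^s})-\frac18I$, which has operator norm at most $1$. Among the matrices $A'=A\operatorname{diag}(\gamma)$ with $\|A'\|_F=1$, maximize $\operatorname{tr}(\Theta A'MA'^\top)$. Call the maximum $\lambda$. Because $\operatorname{tr}(\Theta AMA^\top)\ge\sigma_\tau^2/2$ and $\|A\|_F\le1$, we have $\lambda\ge\sigma_\tau^2/2$.

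The maximizer satisfies $\|A'\|_M^2\ge\lambda$. Rescaling columns cannot enlarge their spans, so $\rho_s(A')-\frac18\|A'\|_M^2\ge\lambda>0$. Finally, stationarity in $\gamma_t$ reads

$$
\langle\Theta Ae_t,\,A'Me_t\rangle=\lambda\gamma_t\|Ae_t\|^2 .
$$

This gives $\|A'Me_t\|\ge\lambda\|A'e_t\|$. So $A'$ has the required properties. ∎

Fix $A=[a_1,\dots,a_m]\in\mathbb R^{n\times m}$ and $s$ from either part of the lemma. Let $\mathcal L=\mathbb R^n\otimes\mathbb R^m$, and define

$$
\omega=\|A\|_M,\qquad u=\frac1\omega\sum_ta_t\otimes M^{1/2}e_t\in\mathcal L,\qquad v_t=\frac{AMe_t}\omega .
$$

Then $\|u\|=1$, $\|[v_1,\dots,v_m]\|_{M^{-1}}=1$, and $\sum_t\langle a_t,v_t\rangle=\omega$.

### C.2 Waiting Times Add

Let $L_h=\operatorname{span}\{a_t:t\in S_h\}\otimes\mathbb R^m$. Put $\mathcal K_0(h)=\mathbb R$, and for $k\ge1$ let

$$
\mathcal K_k(h)=\sum_{1\le h_1<\dots<h_k\le h}L_{h_1}\otimes\dots\otimes L_{h_k}\subseteq\mathcal L^{\otimes k}.
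$$

**Lemma 11.** *If $k\ge k_0:=64+\lceil16H/(s+1)\rceil$, then $\mathbb E\operatorname{dist}(u^{\otimes k},\mathcal K_k(H))^2\ge\frac12$.*

*Proof.* Let $\Pi_{g,h}$ be the projection onto $L_{g+1}+\dots+L_h$, with $\Pi_{g,g}=0$. Let $\Xi_{g,h}=\Pi_{g,h}-\Pi_{g,h-1}$. For fixed $g$, these are mutually orthogonal projections. Define

$$
\mathcal P=\sum_{0=g_0<g_1<\dots<g_k\le H}\Xi_{g_0,g_1}\otimes\dots\otimes\Xi_{g_{k-1},g_k}.
$$

Two summands are orthogonal in the first factor where their index sequences differ. So $\mathcal P$ is an orthogonal projection.

Its range contains $\mathcal K_k(H)$. To see this, take $y_i\in L_{h_i}$ with $h_1<\dots<h_k\le H$. Whenever $g_{i-1}<h_i$, we have

$$
y_i=\sum_{g_{i-1}<g_i\le h_i}\Xi_{g_{i-1},g_i}y_i .
$$

Expanding the factors of $y_1\otimes\dots\otimes y_k$ from left to right writes it as a sum of vectors in the ranges of the summands.

Let $\zeta_1,\zeta_2,\dots$ be i.i.d. with $\mathbb P[\zeta_i=h]=\mathbb E\|\Xi_{0,h}u\|^2$. This is a probability distribution because every node eventually responds. The factors in each summand of $\mathcal P$ depend on disjoint sets of rounds, so

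$$
\mathbb E\|\mathcal Pu^{\otimes k}\|^2=\mathbb P[\zeta_1+\dots+\zeta_k\le H].
$$

Moreover, $\mathbb P[\zeta_i>s]=\rho_s(A)/\omega^2\ge\frac18$. By Chebyshev's inequality, more than $k/16$ of the $\zeta_i$ exceed $s$ with probability at least $1-32/k\ge\frac12$. On that event their sum exceeds $(s+1)k/16\ge H$. ∎

### C.3 The Tensor Chain

Fix a length $K\ge k_0$, a large integer $p$, and a unit vector $\xi_0\in\mathbb R^p$. Put

$$
\mathcal H_k=\mathbb R^p\otimes\mathcal L^{\otimes k},\qquad\xi_k=\xi_0\otimes u^{\otimes k}.
$$

A model $w\in\mathbb R^d$ consists of blocks $w^{\rm out}_k,w^{\rm in}_k\in\mathcal H_{k-1}\otimes\mathbb R^n$ for $k=1,\dots,K$.

**The regularizer.** For $x=(x_0,\dots,x_K)$ with $x_k\in\mathcal H_k$, let $W(x)$ have columns

$$
w^{\rm out}_{t,k}=\big(I\otimes(M^{1/2}e_t)^\top\big)x_k,\qquad w^{\rm in}_{t,k}=x_{k-1}\otimes v_t .
$$

The contraction acts on the last factor $\mathbb R^m$. The map $x\mapsto W(x)$ is injective, and

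$$
\|W(x)\|_{M^{-1}}^2=\sum_{k=1}^K\big(\|x_k\|^2+\|x_{k-1}\|^2\big).
$$

Set

$$
R(W(x))=\sum_{k=0}^K\frac{\mu_k}2\|x_k\|^2-\nu\langle\xi_0,x_0\rangle,
$$

and $R=+\infty$ off the range of this map. Assumption 1 holds whenever all $\mu_k\ge2$.

**The losses.** If $a_t=0$, set $f_t=0$. Otherwise let $\hat a_t=a_t/\|a_t\|$, choose a vector $b_t\in\mathbb R^n$, and define a linear map $\mathcal J_t$ by

$$
(\mathcal J_tw)_k=(I\otimes\hat a_t^\top)w^{\rm out}_k-(I\otimes b_t^\top)w^{\rm in}_k\in\mathcal H_{k-1}.
$$

Note that $\mathcal J_t\mathcal J_t^\top=(1+\|b_t\|^2)I$. The loss $f_t(w)$ will be a multiple of $\|\mathcal J_tw\|^2$ or of $\|\mathcal J_tw\|$.

**Optimality conditions.** If $x_k=\alpha_k\xi_k$ for all $k$, then

$$
(\mathcal J_tw_t)_k=\big(\alpha_k\langle\hat a_t,v_t\rangle-\alpha_{k-1}\langle b_t,v_t\rangle\big)\xi_{k-1}. \tag{8}
$$

Suppose that $\mathcal J_t^\top y_t\in\partial f_t(w_t)$ for every $t$ with $a_t\ne0$, where $y_{t,k}=-\eta_k\|a_t\|\xi_{k-1}$. By the chain rule, $x\mapsto F(W(x))$ then has a subgradient whose $k$-th component is

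$$
(\eta_{k+1}\omega'-\eta_k\omega)\,\xi_k,\qquad\omega'=\sum_t\|a_t\|\langle b_t,v_t\rangle, \tag{9}
$$

with the convention $\eta_0=\eta_{K+1}=0$.

**Hiding the chain.** Let $\mathcal A_0=\mathbb R^p$, and let $\mathcal A_k=\mathcal H_{k-1}\otimes\mathbb R^n$ for $k\ge1$, so that $\mathcal H_k=\mathcal A_k\otimes\mathbb R^m$. The block $w_k^{\rm out}$ is one vector of $\mathcal A_k$. The block $w_k^{\rm in}$ is a tuple of at most $mn$ vectors of $\mathcal A_{k-1}$. We call these vectors the *components* of $w$.

Let $O_0,\dots,O_K$ be independent uniformly random orthogonal maps of $\mathcal A_0,\dots,\mathcal A_K$, subject to $O_0\xi_0=\xi_0$. Let $O$ act on models by applying $O_k$ to every component in $\mathcal A_k$. Let it act on $x$ by $O_0$ at level $0$ and by $O_k\otimes I$ at level $k\ge1$. Then $OW(x)=W(Ox)$, so $R$ is invariant.

Node $t$ receives the loss $f_t(O^{-1}\,\cdot)$. We may assume that the method outputs a point of $\operatorname{dom}R$, which we write as $OW(\hat x)$.

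**Lemma 12.** *Let $p$ be large enough in terms of $m,n,K,H,B$. For every method with batch size $B$, every $k$ with $k_0\le k\le K$, and every scalar $\alpha$,*

$$
\mathbb E\|\hat x_k-\alpha\xi_k\|^2\ge\alpha^2/4 .
$$

*Proof.* Since $\mathcal J_t\mathcal J_t^\top$ is a multiple of the identity, the entire answer to a query at $w$ is determined by the query and the vector $O\mathcal J_t^\top\mathcal J_tO^{-1}w$. We give the method this vector.

*Sampling the rotations lazily.* For each $k$, draw in advance independent standard Gaussian *seeds* in $\mathcal A_k$. Draw one for every component of the at most $mBH$ queries and the $m$ output columns.

During the run, each $O_k^{-1}$ has been determined on a subspace. Initially this subspace is $\mathbb R\xi_0$ for $k=0$ and $\{0\}$ otherwise. Conditionally on everything determined so far, $O_k^{-1}$ is a uniform isometry between the orthogonal complements of this subspace and of its image.

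When a query or the output has a component outside the subspace, we map the new direction to the normalized projection of a fresh seed onto the complement of the image. When an unrotated answer has a component outside the image, we sample the value of $O_k$ on the new direction uniformly. In each round we process all queries before all answers. This produces the correct joint distribution.

It follows that each component of an unrotated query, and of the unrotated output, lies in the span of $\xi_0$, seeds, and components of unrotated answers from earlier rounds.

*What can be reached.* Each seed is a tuple of independent Gaussian vectors in $\mathbb R^p$. Let $\mathcal Z\subseteq\mathbb R^p$ be the span of all these vectors. Their number $n_1$ does not depend on $p$. Define

$$
\mathcal N_k(h)=\xi_0\otimes\mathcal K_k(h)+\mathcal Z\otimes\mathcal L^{\otimes k}.
$$

Call $y\in\mathcal A_k$ *$h$-reachable* if $y\otimes\mathbb R^m\subseteq\mathcal N_k(h)$. For $k=0$, require $y\in\mathcal N_0(h)$ instead. The seeds and $\xi_0$ are $0$-reachable.

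Suppose that all components of $w$ are $(h-1)$-reachable and that $t\in S_h$. Contracting the last factor $\mathcal L$ with any vector maps $\mathcal N_k(h-1)$ into $\mathcal N_{k-1}(h-1)$. Hence

$$
y_k:=(\mathcal J_tw)_k\in\mathcal N_{k-1}(h-1).
$$

The blocks of $\mathcal J_t^\top\mathcal J_tw$ are $y_k\otimes\hat a_t$ and $-y_k\otimes b_t$. Since $\hat a_t\otimes\mathbb R^m\subseteq L_h$, all their components are $h$-reachable.

By induction on rounds, all components of the unrotated output are $H$-reachable. As $M$ is invertible, $\hat x_k\in\mathcal N_k(H)$.

*The distance.* Let $e$ be the part of $\xi_0$ orthogonal to $\mathcal Z$. Let $y$ be the part of $u^{\otimes k}$ orthogonal to $\mathcal K_k(H)$. The vector $e\otimes y$ is orthogonal to $\mathcal N_k(H)$, and its inner product with $\xi_k$ is $\|e\|^2\|y\|^2$. Therefore

$$
\operatorname{dist}(\xi_k,\mathcal N_k(H))^2\ge\|e\|^2\|y\|^2 .
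$$

The first factor depends only on the seeds, and the second only on the responding sets. They are independent. For $p\ge2n_1$ we have $\mathbb E\|e\|^2\ge\frac12$, and Lemma 11 gives $\mathbb E\|y\|^2\ge\frac12$. ∎

Below we bound the error averaged over $O$. Some fixed $O$ then satisfies the same bound.

### C.4 Smooth Losses: Proof of Theorem 1(b)

Use $A$, $s$ and $\lambda$ from Lemma 10(ii). By Lemma 7(iv), $\lambda\ge1/162$. Set

$$
\theta=\frac{128}{\sqrt\lambda},\qquad\varrho=e^{-\theta},\qquad\eta=\min\{1,\theta\}\frac\lambda\omega,
$$

$$
b_t=\varrho\,\hat a_t+\frac{\eta\|a_t\|}{\|v_t\|^2}\,v_t,\qquad f_t(w)=\tfrac1{10}\|\mathcal J_tw\|^2 .
$$

Since $\|v_t\|\ge\lambda\|a_t\|/\omega\ge\eta\|a_t\|$, we have $\|b_t\|\le2$. So each $f_t$ is $1$-smooth.

At $\alpha_k=\varrho^k$, equation (8) gives $(\mathcal J_tw_t)_k=-\eta\varrho^{k-1}\|a_t\|\xi_{k-1}$. Thus (9) applies with $\eta_k=\eta\varrho^{k-1}/5$ for $1\le k\le K$ and with $\omega'=\varrho\omega+\eta$. The point $x_k=\varrho^k\xi_k$ is therefore the minimizer if we choose

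$$
\mu_0=\dots=\mu_{K-1}=\mu:=\frac\eta5\Big(\frac\omega\varrho-\varrho\omega-\eta\Big),\qquad
\mu_K=\frac{\eta\omega}{5\varrho},\qquad
\nu=\mu+\frac{\eta\omega'}5 .
$$

We check Assumption 1. We have $\varrho^{-1}-\varrho\ge2\theta$. Also $\eta\le\theta\omega$, because $\lambda\le\omega^2$. Hence

$$
\mu_K\ge\mu\ge\frac{\eta\theta\omega}5=\frac{\lambda\theta\min\{1,\theta\}}5\ge2 .
$$

Take $W^0=0$, where all gradients vanish. The objective is quadratic in $x$, so the initial gap is $\nu/2$. The same inequalities give $\nu\le\mu(2+1/\theta)$.

Choose $K=k_0+\lfloor1/\theta\rfloor$. By strong convexity in $x$ and Lemma 12,

$$
\mathbb EP(\hat W)-P^\star\ge\frac\mu8\sum_{k=k_0}^Ke^{-2\theta k}
\ge\frac\mu8\big(1+\lfloor1/\theta\rfloor\big)e^{-2\theta k_0-2}
\ge\frac{e^{-2\theta k_0-2}}{12}\cdot\frac\nu2 .
$$

Finally, $\theta\le C$ and $\theta\le C/\sigma_\tau$, while $(s+1)\sigma_\tau\ge\Lambda/2$. So $\theta k_0\le C'(1+H/\Lambda)$ for a universal constant $C'$. ∎

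### C.5 Lipschitz Losses: Proof of Theorem 2(b)

Use $A$ and $s$ from Lemma 10(i). Set

$$
K=2k_0,\qquad b_t=\hat a_t,\qquad\mu_k=2,\qquad f_t(w)=\tfrac12\|a_t\|\,\|\mathcal J_tw\| .
$$

Each $f_t$ is $1$-Lipschitz. Let

$$
\alpha=\frac\omega{4K^{3/2}},\qquad\eta_k=\frac{2\alpha(K+1-k)}\omega\quad(1\le k\le K),\qquad\nu=2\alpha+\omega\eta_1 .
$$

At $x_k=\alpha\xi_k$, equation (8) gives $\mathcal J_tw_t=0$. Since $\sum_k\eta_k^2\le\frac14$, the vectors $\mathcal J_t^\top y_t$ are subgradients there. By (9) with $\omega'=\omega$, this point is the minimizer. Strong convexity and Lemma 12 give

$$
\mathbb EP(\hat W)-P^\star\ge\sum_{k=k_0}^K\frac{\alpha^2}4\ge\frac{\omega^2}{128K^2}.
$$

Here $\omega^2\ge\bar\sigma_\tau^2$. Since $\tau\le H$, we also have $K\le C(H+1)/(\tau+1)$. The right side is thus at least $c\,\varepsilon_H$. ∎

## D Details for the Examples

**Proof of Corollary 3.** The lower bound follows from $\Lambda\ge\sigma_0$ and Lemma 7(ii).

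For the upper bound, let $\tau\ge1$ and $p_i=1-(1-q_i)^\tau$. Multiply the columns of each observed group by $1/p_i$, and estimate the other columns by zero. The errors of different groups are independent and centered, so

$$
\sigma_\tau^2\le\max_i\frac{1-p_i}{p_i}\,\lambda(T_i)\le\max_i\frac{\lambda(T_i)}{e^{q_i\tau}-1}\le\frac2{\tau^2}\max_i\frac{\lambda(T_i)}{q_i^2}.
$$

This bounds $\Lambda$. If all $q_i$ equal $q$, use the middle bound together with

$$
\sum_{j\ge0}\frac{q2^j}{(e^{q2^j}-1)^{1/2}}=O(1).\qquad∎
$$

**Proof of Proposition 4.** Let $p=\kappa^{-1/2}$. Under the first law, all nodes respond with probability $p$. Otherwise, each node responds independently with probability $p$. The single and pairwise response probabilities are

$$
q=p+(1-p)p,\qquad q_2=p+(1-p)p^2 .
$$

The responding set can be coupled to contain an independent sample of rate $p$, and additional responses only decrease $\sigma_\tau$. Corollary 3 gives $\Lambda=O(\sqrt\kappa)$.

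Under the second law, the network is up with probability $q^2/q_2\le\min\{1,4p\}$. When it is up, nodes respond independently with probability $q_2/q$. Otherwise no node responds. The single and pairwise probabilities are again $q$ and $q_2$. Lemma 7(ii) with $T=[m]$ gives $\Lambda\ge\sqrt\kappa/(12p)=\kappa/12$. ∎

**Proof of Proposition 5.** Index the $m=2^r$ nodes by $x\in\{\pm1\}^r$. Let $M=I+\kappa Q$, where $Q_{xy}=\langle x,y\rangle/m$ is an orthogonal projection of rank $r$. With probability $1/r$ all nodes respond. Otherwise, one uniformly random node responds.

Let $T$ have density $\delta$. Then $\pi(T)\ge\max\{1/r,\delta\}$. For a unit vector $a$ and uniform $x$, Hoeffding's inequality gives

$$
\mathbb E\big[\mathbf 1_T(x)\langle a,x\rangle^2\big]\le\int_0^\infty\min\{\delta,2e^{-z/2}\}\,dz=2\delta\ln(2e/\delta).
$$

Hence $\lambda(T)\le1+2\kappa\delta\ln(2e/\delta)$. This gives $\sqrt{\lambda(T)}/\pi(T)=O(r+\sqrt{\kappa r\log r})$, which is the first claim because $\kappa\ge r$.

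Now let $G$ have columns $x/\sqrt{rm}$. Then $\|G\|_F=1$ and $GMG^\top=\frac{1+\kappa}rI$. Take $\tau=\lfloor r/2\rfloor$. With probability at least $\frac12$, none of $\tau$ rounds has full participation. The observed columns then span at most $r/2$ dimensions. Thus $\sigma_\tau^2\ge\kappa/4$, and $\Lambda\ge r\sqrt\kappa/4$. ∎
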